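# Regret Below √T in Factored MDPs with Exogenous Factors and a Joint Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider non-episodic factored MDPs with unknown stochastic transitions and a known reward that depends on the endogenous factors, the exogenous factors and the action. In the existing bounds every exogenous factor adds a regret term of order $\sqrt T$. We ask whether an exogenous factor can lower the regret instead. It can, even when it is i.i.d., has an unknown law and influences no transition. For every reward and every law of such factors we define one number, the *tie index*. When the optimal policy mixes, an optimistic algorithm has regret of the order of the tie index, up to logarithms. Under a mild condition on the reward no algorithm does better, even if it knows the exogenous law. For rewards that are linear in $d$ continuous or finely quantized factors, the possible minimax rates are exactly $T^{1/2},T^{1/3},\dots,T^{1/(d+2)}$, and almost every such reward has the last one. With $d$ uniform factors on a fixed alphabet of size $W$, almost every reward has rate $\sqrt{T/W^d}$ for large $T$. The mixing assumption cannot be dropped.

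## 1 Introduction

Regret bounds for tabular MDPs (Jaksch et al., 2010) and factored MDPs (Osband & Van Roy, 2014; Rosenberg & Mansour, 2021) grow as $\sqrt T$, and structure improves the coefficient. Anonymous (2027) studies one such structure, a partition into endogenous factors, which the action moves, and exogenous factors, which it does not. The reward may depend on both. That paper proves upper and lower bounds of order $\sqrt T$, each with an exogenous term, and interprets this term as what a joint reward costs.

The lower bound there is a worst case over rewards. The learner, however, knows the reward, and an application has only one. We therefore ask: **for a given joint reward, what is the minimax regret, and can exogenous factors make it smaller?**

Consider a server that chooses a capacity while the price of a slot fluctuates. The price says nothing about the unknown queue dynamics, and its law is one more thing to learn. Yet it helps in two ways. Two capacities are now nearly tied only at some prices, so a small estimation error changes few decisions. A doubtful capacity can also be tried when it is cheap.

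These effects suggest an exponent. Suppose an action is within $\epsilon$ of optimal only when $d$ prices are all within $\epsilon$ of their extremes. There are about $T\epsilon^d$ such rounds. They are too few to estimate the value of the action to accuracy $\epsilon$ if $T\epsilon^{d+2}\le1$. At this threshold the loss is $T\epsilon^{d+1}=T^{1/(d+2)}$.

We prove that this calculation gives the true rate in MDPs, and we extend it to arbitrary rewards. The obstacle is that the visits to a transition depend on decisions taken in other states. The optimal policy may use the transition at any frequency, including zero, so the estimates need not converge. Our proof does not require them to. It shows that a learner can collect more optimism bonus than the optimal policy only by paying regret, and solves the resulting inequality.

**Contributions.** (1) An upper bound in terms of the tie index, for every reward and every law of the i.i.d. factors that enter only the reward. It needs no gap, margin or coverage assumption. (2) A lower bound of the same order for every non-degenerate reward, and a proof that $\sqrt T$ returns without mixing. (3) The value of the index for linear rewards, which gives the ladder of minimax exponents $1/2,1/3,1/4,\dots$, and for finite alphabets, where it falls exponentially in the number of exogenous factors.

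## 2 Preliminaries

**Notation.** We write $\mathrm{sp}(f):=\max f-\min f$, and $\|v\|_0$ for the number of nonzero entries of $v$. The horizon $T\ge2$ is known, and $J:=\lceil\log_2T\rceil$. The symbol $\widetilde O$ hides universal constants and powers of $J$ and of the logarithm $\iota$ of §4.

**Factored MDPs.** A state is a tuple of factors, and the action set $\mathcal A$ is finite with $|\mathcal A|\ge2$. Given the state and the action, the factors move independently. Factor $i$ draws its next value in $\mathcal S_i$ from a row that depends on the factors in its parent scope. For an *endogenous* factor the row also depends on the action. An *exogenous* factor has only exogenous parents and no action argument. The argument of a row is called a *cell*, and factor $i$ has $n_i$ cells.

The scopes and the reward $r\in[0,1]$ are known, and the rows are not. The learner sees the whole state before acting. With $\lambda^\star$ the optimal gain, its regret is $\mathrm{Reg}_T:=T\lambda^\star-\sum_{t\le T}r_t$.

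## 3 Problem Setting

**Definition 1 (Free factor).** *An exogenous factor is* free *if its scope is empty and it belongs to no scope. The other factors form the* core.

We write a state as $(y,x)$. The core state $y$ lies in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. The core has at least one endogenous factor and may also contain Markov exogenous factors. The vector $x$ holds the $d\ge1$ free factors, each with a finite alphabet or the alphabet $[0,1]$. Thus $x_1,x_2,\dots$ are i.i.d. from an unknown product law $\nu$, the core moves by $y_{t+1}\sim P(\cdot\mid y_t,a_t)$, and the reward $r(y,x,a)$ is any measurable function.

We assume that $P$ has finite diameter $D$. If all exogenous factors are free, $D$ is the quantity $D_{\rm endo}$ of Anonymous (2027). By Lemma 1 the optimality equation

$$\lambda^\star+u(y)=\mathbb E_{x\sim\nu}\max_a\big[r(y,x,a)+Pu(y,a)\big]\tag{1}$$

has a solution, and $\mathrm{sp}(u)\le D$. Let $\pi^\star(y,x)$ attain the maximum. Under $\pi^\star$ the pairs $(y_t,a_t)$ form a Markov chain with kernel $Q$. Its *mixing time* $\tau$ is the least $n\ge1$ for which any two rows of $((I+Q)/2)^n$ are within total variation $1/2$. No other policy needs to mix, $Q$ may be periodic, and its stationary law need not have full support.

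Fix a state $y$, an action $a$ and a vector $q\in\mathbb R^{\mathcal A}$ of hypothetical continuation values. The *advantage* of $a$ is the random variable

$$Z(x):=r(y,x,a)+q_a-\max_{a'\ne a}\big[r(y,x,a')+q_{a'}\big].$$

**Definition 2 (Tie index).** *For $\epsilon>0$ let $m:=\nu(|Z|\le\epsilon)$ and $F:=\nu(Z\ge-\epsilon)$. Set*

$$\psi(Z,\epsilon):=\frac{T\epsilon\,m}{1+T\epsilon^2F},\qquad \Psi_T(r,\nu):=\sup_{y,a,q,\epsilon}\psi(Z,\epsilon).$$

Misjudging $a$ by $\epsilon$ costs about $\epsilon m$ per round. Cheap trials of $a$ arrive at rate $F$, so the error lasts about $\min\{T,1/(\epsilon^2F)\}$ rounds. The index is the largest product of the two, and it does not involve $P$.

Since $F\ge m$,

$$\psi(Z,\epsilon)\le\min\Big\{\frac1\epsilon,\ \frac{\sqrt{Tm}}2\Big\},\qquad \frac12\le\Psi_T\le\frac{\sqrt T}2,\tag{2}$$

where the lower bound takes $q=0$ and $\epsilon=1$. The upper extreme is attained whenever $r=r_1(y,a)+r_2(y,x)$, since one can then make $Z\equiv0$. The hard instance of Anonymous (2027) is of this kind, because its reward has no action argument.

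## 4 Algorithm

We use optimism on the core and a plug-in estimate on the free factors. When all exogenous factors are free, this is Hybrid-DORL-PI of Anonymous (2027), up to the log factor and the indexing of samples. The algorithm is not told $D$, $\tau$ or $\Psi_T$.

**Episodes.** We keep one visit counter for each core cell and one counter of rounds. Episode $k$ starts at round $t_k$. It ends after the first round in which some counter has grown by $N^+:=\max\{N,1\}$, where $N$ is the value of that counter at the start of the episode.

**Estimation.** Let $\iota:=\log(4T^2\sum_{i\in\rm core}|\mathcal S_i|n_i)$. Take a core cell with count $N$ and empirical row $\hat p$, uniform if $N=0$. Its confidence set consists of the distributions $p$ that satisfy, for every $w$,

$$p(w)\ge\hat p(w)-\varepsilon(w),\qquad \varepsilon(w):=\sqrt{\frac{2\hat p(w)\iota}{N^+}}+\frac{7\iota}{3\max\{N-1,1\}}.$$

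Let $\mathcal P^k(y,a)$ be the set of laws of the next core state obtained by drawing the factors in order, each from a row in its confidence set that may depend on the earlier draws. Let $\hat\nu^k$ be the product of the empirical marginals of $x_1,\dots,x_{t_k-1}$, each mixed with the uniform law at weight $1/t_k$.

**Planning.** An oracle returns a solution of

$$\lambda^k+u^k(y)=\mathbb E_{x\sim\hat\nu^k}\max_a\big[r(y,x,a)+q^k(y,a)\big],\qquad q^k(y,a):=\max_{p\in\mathcal P^k(y,a)}p\cdot u^k.\tag{3}$$

A solution exists by Lemma 1, because every confidence set contains a row of full support. During the episode the learner plays a maximizer $\pi^k(y,x)$ of $r(y,x,\cdot)+q^k(y,\cdot)$.

## 5 Regret Analysis

**Theorem 1 (Regret upper bound).** *Let $\Gamma:=D^2\big(\sum_{i\in\rm core}\sqrt{|\mathcal S_i|n_i}\big)^2+d$. For every reward and every product law $\nu$, the algorithm of §4 satisfies*

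$$\mathbb E[\mathrm{Reg}_T]=\widetilde O\Big(\min\big\{\tau^2\,\Gamma\,\Psi_T(r,\nu),\ \sqrt{\Gamma T}\big\}\Big).$$

The second bound has the form of the known ones, with the alphabets of the free factors removed. The first replaces $\sqrt T$ by the tie index. For given $D$ and $\tau$, both are polynomial in the number of cells and involve $|\mathcal Y|$ in no other way.

The proof (Appendix B) writes the optimistic model as the true model plus a nonnegative bonus. The usual analysis bounds the regret by the bonus that the learner collects. We subtract the bonus that the optimal policy would collect. Up to logarithms and boundary terms, the difference is at most half the regret plus $\tau^2\Psi_T$ times the sum of the *squared* bonuses, and that sum is $\widetilde O(\Gamma)$.

## 6 Lower Bound

Let $g(y):=\mathbb E_\nu\max_ar(y,x,a)$. If $g$ is constant, the myopic policy is optimal under every kernel and nothing has to be learned. A lower bound therefore needs $g$ to vary. We put

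$$\gamma:=\min_{o\in\mathcal Y}\mathrm{sp}\big(g|_{\mathcal Y\setminus\{o\}}\big),$$

which is positive as soon as $g$ takes three values.

**Theorem 2 (Regret lower bound).** *Fix any $r$ and $\nu$ with $\gamma>0$. For every algorithm, even one that knows $\nu$, there are an initial state and a kernel on $\mathcal Y$ with $D,\tau\le2^{10}|\mathcal Y|/\gamma$ such that*

$$\mathbb E[\mathrm{Reg}_T]\ge2^{-13}\gamma\,\Psi_T(r,\nu)-2^7/\gamma.$$

Treating the core as one endogenous factor, Theorems 1 and 2 answer the question of §1.

**Corollary 1 (Minimax regret of a given reward).** *Let $\gamma>0$ and $H\ge2^{10}|\mathcal Y|/\gamma$. The minimax expected regret $\mathfrak R_T$ over all kernels on $\mathcal Y$ with $D,\tau\le H$ satisfies*

$$2^{-13}\gamma\,\Psi_T-2^7/\gamma\ \le\ \mathfrak R_T\ \le\ \widetilde O\big(H^2(H^2|\mathcal Y|^2|\mathcal A|+d)\,\Psi_T\big).$$

*The upper bound does not require knowledge of $\nu$.*

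The two sides have the same order in $\Psi_T$. We do not claim that the polynomial coefficient is optimal. The restriction on $\tau$ is needed, however strongly the free factors interact with the action.

**Proposition 1 (A bounded diameter is not enough).** *Take any $\nu$ and any $\rho(x,a)\in[0,1]$. On the four states $(j,z)\in\{1,2\}\times\{0,1\}$ let $r:=\frac34z+\frac14\rho(x,a)$. Every algorithm has $\mathbb E[\mathrm{Reg}_T]\ge\sqrt T/32-1$ under some kernel with $D\le4$.*

In that instance the learner must settle in one of two regions, and no fluctuation of $x$ pays for a trip between them. Both proofs are in Appendix C.

## 7 Evaluation of the Tie Index

### 7.1 Linear rewards

Let $r(y,x,a)=r_0(y,a)+\langle c_{y,a},x\rangle$ for $x\in[0,1]^d$. Its *hedging number* is

$$\kappa:=\min_{y,a,\alpha}\Big\{\|\alpha\|_0-1+\Big\|c_{y,a}-\sum_{a'\ne a}\alpha_{a'}c_{y,a'}\Big\|_0\Big\},$$

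where $\alpha$ ranges over the probability vectors on $\mathcal A\setminus\{a\}$. In words, we imitate an action by a mixture of the others. We pay one for each action in the mixture after the first, and one for each factor on which the imitation fails.

**Theorem 3 (The ladder of exponents).** *Suppose each free factor either has a density on $[0,1]$ with values in $[1/\beta,\beta]$, or takes the values $1/W,2/W,\dots,1$ with probabilities in $[1/(\beta W),\beta/W]$, where $W\ge\sqrt T$. Then*

$$C^{-1}\,T^{1/(\kappa+2)}\le\Psi_T\le C\,T^{1/(\kappa+2)},$$

*where $C$ depends only on $d$, $\beta$ and the vectors $c_{y,a}$. The possible values of $\kappa$ are $0,1,\dots,d$, and $\kappa=d$ for Lebesgue-almost every choice of these vectors.*

When $\gamma$ is bounded away from zero, Corollary 1 makes $1/(\kappa+2)$ the minimax exponent. The table gives examples.

| Dependence of the reward on $x$ | $\kappa$ | Minimax rate |
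|---|---|---|
| Two actions have the same $c_{y,a}$ at some $y$ | $0$ | $T^{1/2}$ |
| Three or more capacities, all charged one price $\langle c,x\rangle$ per slot | $1$ | $T^{1/3}$ |
| Each action has its own independent price | $2$ | $T^{1/4}$ |
| Generic coefficients, any number of actions | $d$ | $T^{1/(d+2)}$ |

For a generic linear reward, each additional exogenous factor thus strictly lowers the exponent.

### 7.2 Fixed finite alphabets

Let $\nu_{\min}$ and $\nu_{\max}$ be the smallest and largest positive probabilities of a value of $x$. Let $\delta$ be the smallest distance between the values of $r(y,\cdot,a)-r(y,\cdot,a')$ at two different points $x$, over all $y$ and $a\ne a'$. Almost every reward table has $\delta>0$.

**Proposition 2.** *If the alphabets are finite, then for every reward*

$$\tfrac12\sqrt{\nu_{\min}T}\le\Psi_T\le\max\Big\{\tfrac12\sqrt{(|\mathcal A|-1)\,\nu_{\max}T},\ 2/\delta\Big\}.$$

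With fixed alphabets the exponent therefore returns to $1/2$ in the limit, and the gain moves into the coefficient. For $d$ uniform factors with $W$ values each, almost every reward has $\Psi_T$ of order $\sqrt{T/W^d}$ for large $T$, and no reward has less. Appendix D proves both results of this section.

## 8 Conclusion

An i.i.d. exogenous factor that enters only the reward can make the endogenous dynamics cheaper to learn. When the optimal policy mixes, the tie index measures the saving for every non-degenerate reward, and ordinary optimism attains it. Rewards in which these factors do not interact with the action are the hardest ones. The best dependence on $\tau$ and $\Gamma$ remains open. So does the saving from Markov exogenous factors, which our bounds allow in the core but do not exploit.

## A Auxiliary Lemmas

The arguments in this appendix are standard. Let $\mathcal F_t$ be the history up to and including $y_t$, without $x_t$.

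### A.1 The optimality equation

**Lemma 1 (Existence and span).** *Let $\nu'$ be any law of $x$. Let $\mathcal P(y,a)$ be compact sets of distributions on $\mathcal Y$ that contain the rows of a kernel $P'$ of finite diameter $D'$. Then*

$$\lambda+f(y)=\mathbb E_{\nu'}\max_a\Big[r(y,x,a)+\max_{p\in\mathcal P(y,a)}p\cdot f\Big]$$

*has a solution. Every solution has $\lambda\in[0,1]$ and $\mathrm{sp}(f)\le D'$.*

*Proof.* Suppose $f(y)\ge-1+P'f(y,a)$ for all $y$ and $a$. Optional stopping along a fastest route from $y$ to $y'$ gives $f(y)\ge f(y')-D'$, so $\mathrm{sp}(f)\le D'$. Evaluating the equation at a maximizer and at a minimizer of $f$ shows $\lambda\in[0,1]$. Hence every solution satisfies this hypothesis.

For existence, let $V_\theta\in[0,1/(1-\theta)]$ be the fixed point of the same operator with discount $\theta<1$. Then $V_\theta\ge\theta P'V_\theta\ge-1+P'V_\theta$, so $\mathrm{sp}(V_\theta)\le D'$. For a fixed $y_0$, the pairs $\big((1-\theta)V_\theta(y_0),\,V_\theta-V_\theta(y_0)\big)$ are bounded. Any limit point as $\theta\to1$ is a solution. □

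Let $\mathrm{gap}(y,x,a)\in[0,1+D]$ be the amount by which $a$ falls short of the maximum in (1), and let $\mathrm{gap}_t$ be its value at round $t$. By (1),

$$\mathbb E\big[\lambda^\star-r_t\mid\mathcal F_t\big]=\mathbb E\big[\mathrm{gap}_t+u(y_{t+1})-u(y_t)\mid\mathcal F_t\big].\tag{4}$$

So $\lambda^\star$ is indeed the optimal gain, and for every algorithm $\mathbb E[\mathrm{Reg}_T]$ is within $\mathrm{sp}(u)$ of $\mathbb E\sum_t\mathrm{gap}_t$.

### A.2 Concentration

Put $\phi_{y,q}(x):=\max_a[r(y,x,a)+q_a]$ and $\iota':=\log\big(2T^2|\mathcal Y|(T+1)^{|\mathcal A|}\big)$. With $N_k:=\max\{t_k-1,1\}$, define

$$\eta_k:=\min\Big\{1,\ \sqrt{\frac{\iota'}{2N_k}}+\frac{d+2}{N_k}\Big\},\qquad\text{so that}\qquad\eta_k^2\le\frac{\iota'+2d+4}{N_k}.$$

Let $\mathcal E^k$ be the event that every confidence set of episode $k$ contains the true row and that $|(\hat\nu^k-\nu)\phi_{y,q}|\le\eta_k$ for all $y$ and $q$. It is determined by $\mathcal F_{t_k}$.

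**Lemma 2 (Good event).** *With probability at least $1-2/T$, the event $\mathcal E^k$ holds in every episode.*

*Proof.* We use Theorem 4 of Maurer & Pontil (2009). For $n\ge2$ i.i.d. variables in $[0,1]$ with unbiased sample variance $V_n$, the mean exceeds the sample mean by more than $\sqrt{2V_n\iota/n}+7\iota/(3(n-1))$ with probability at most $2e^{-\iota}$. For indicators with sample mean $\hat p(w)$ we have $V_n\le\hat p(w)$. A union bound over both signs, all cells, all successors and all $n\le T$ costs $1/T$. For $n\le1$ the radius exceeds one.

For the free factors, subtract a constant so that $\max_aq_a=0$. Raising the entries below $-1$ to $-1$ leaves $\phi_{y,q}$ unchanged, and $\phi_{y,q}\in[0,1]$. Rounding $q$ to a grid of mesh $1/T$ changes $\phi_{y,q}$ by at most $1/T$ and leaves at most $(T+1)^{|\mathcal A|}$ vectors.

Fix one such function $\phi$ and a sample size $n$. Permute the $n$ samples of each factor separately, and take the sample mean of $\phi$ over the $n$ resulting vectors. For fixed permutations this is a mean of $n$ i.i.d. copies of $\phi(x)$. Its average over all permutations is the mean of $\phi$ under the product of the empirical marginals. By Jensen's inequality, as in Hoeffding (1963, §5), the average satisfies Hoeffding's bound on the moment generating function. It therefore deviates from $\nu\phi$ by more than $\sqrt{\iota'/(2n)}$ with probability at most $2e^{-\iota'}$. A union bound over $y$, the grid and $n\le T$ costs $1/T$. Rounding adds $2/T$ to the error, and smoothing adds $d/t_k$. □

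Two rows in one confidence set share the mass $(\hat p-\varepsilon)_+$. With $z:=|\mathcal S_i|\iota/N^+$, their total variation distance is at most

$$\min\Big\{1,\sum_w\varepsilon(w)\Big\}\le\min\Big\{1,\sqrt{2z}+\tfrac{14}3z\Big\}\le4\sqrt z=:\omega_i^k(y,a),$$

where $N$ is the count of the cell of factor $i$ at $(y,a)$. On $\mathcal E^k$, Lemma 1 gives $\mathrm{sp}(u^k)\le D$. Coupling the factors one at a time then gives

$$0\le q^k(y,a)-Pu^k(y,a)\le D\min\Big\{1,\sum_i\omega_i^k(y,a)\Big\}.\tag{5}$$

### A.3 Doubling

**Lemma 3 (Episodes and squared widths).** *On every trajectory the number of episodes is at most $K:=1+(1+J)(1+\sum_{i\in\rm core}n_i)$. Moreover, with $k$ the episode of round $t$,*

$$\sum_{t\le T}\Big(D\sum_i\omega_i^k(y_t,a_t)+2\eta_k\Big)^2=\widetilde O(\Gamma).$$

*Proof.* Each counter ends at most $1+J$ episodes. If a counter grows from $N\ge1$ by $v\le N$ in an episode, then $v/N\le\log_2(1+v/N)$. Hence $1/N^+$ sums to at most $1+J$ over the rounds that increment the counter. It follows that

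$$\sum_t(\omega_i^k)^2\le16\iota(1+J)|\mathcal S_i|n_i,\qquad\sum_t\eta_k^2\le(1+J)(\iota'+2d+4).$$

Now apply Minkowski's inequality. Both $|\mathcal A|$ and $\log|\mathcal Y|$ are at most $\sum_{i\in\rm core}|\mathcal S_i|n_i$, so $\iota'=\widetilde O(\Gamma)$. □

## B Proof of Theorem 1 (Upper Bound)

§B.1 bounds the regret of an episode by an excess bonus. §B.2 and §B.3 bound excess visits in terms of the regret, and §B.4 combines the two bounds.

Write $\Psi:=\Psi_T$. Fix an episode $k$, condition on $\mathcal F_{t_k}$, and assume $\mathcal E^k$. We write $\mathbb E_k$ for the conditional expectation, and sums over $t$ run over the rounds of the episode up to $T$. Whether $t$ is such a round is determined by $\mathcal F_t$, so each summand may be replaced by its mean given $\mathcal F_t$. Put

$$\mathcal N(f):=\mathbb E_k\sum_tf(y_t,a_t),\qquad T_k:=\mathcal N(1),\qquad R_k:=\mathbb E_k\sum_t\mathrm{gap}_t.$$

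Let $\mu$ be a stationary law of $Q$.

### B.1 Optimism as a bonus

Let $e(y):=(\hat\nu^k-\nu)\phi_{y,q^k(y,\cdot)}$, and define

$$b(y,a):=q^k(y,a)-Pu^k(y,a)+e(y)+\eta_k.$$

By (5) and $|e|\le\eta_k\le1\le D$,

$$0\le b\le\min\Big\{3D,\ D\sum_i\omega_i^k+2\eta_k\Big\}.\tag{6}$$

With $\tilde\lambda:=\lambda^k+\eta_k$, equation (3) becomes

$$\tilde\lambda+u^k(y)=\mathbb E_{x\sim\nu}\max_a\big[r(y,x,a)+b(y,a)+Pu^k(y,a)\big],\tag{7}$$

and $\pi^k$ attains the maximum. Only the true laws appear in (7). Therefore

$$R_k\overset{(a)}\le T_k\lambda^\star-\mathbb E_k\sum_tr_t+D\overset{(b)}\le T_k(\lambda^\star-\tilde\lambda)+\mathcal N(b)+2D\overset{(c)}\le\mathcal N(b)-T_k\,\mu(b)+2D.\tag{8}$$

Step (a) sums (4). Step (b) sums (7) along the episode and uses $\mathrm{sp}(u^k)\le D$. Step (c) is $\tilde\lambda\ge\lambda^\star+\mu(b)$, which follows by inserting $\pi^\star$ in (7) and averaging under $\mu$.

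### B.2 Excess play in one round

Let $p_k(a\mid y)$ and $p_\star(a\mid y)$ be the $\nu$-probabilities that $\pi^k$ and $\pi^\star$ play $a$ at $y$. Let

$$G(y,a):=\mathbb E_\nu\big[\mathrm{gap}(y,x,a)\,\mathbb 1\{\pi^k(y,x)=a\}\big].$$

Then $R_k=\mathbb E_k\sum_t\sum_aG(y_t,a)$.

**Lemma 4.** *For all $y$, $a$ and $\epsilon>0$,*

$$p_\star(a\mid y)\ge(1-\Psi\epsilon)\,p_k(a\mid y)-\frac{G(y,a)+4\Psi/T}{\epsilon}.$$

*Proof.* We drop the arguments. The claim is trivial unless $\Psi\epsilon<1$ and $p_\star<p_k$, so assume both. Let $Z$ be the advantage of $a$ for $q=Pu(y,\cdot)$. Then $\mathrm{gap}=(-Z)_+$ and $\nu(Z>0)\le p_\star$. With $m:=\nu(-\epsilon\le Z\le0)$, Markov's inequality gives

$$p_k\le p_\star+m+G/\epsilon.$$

The variable $Z+\epsilon/2$ is also an advantage, so $\psi(Z+\epsilon/2,\epsilon/2)\le\Psi$. This reads

$$m\le\frac{2\Psi}{T\epsilon}+\frac{\Psi\epsilon}2\big(m+\nu(Z>0)\big)\le\frac{2\Psi}{T\epsilon}+\frac m2+\frac{\Psi\epsilon}2p_k.$$

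Hence $m\le4\Psi/(T\epsilon)+\Psi\epsilon p_k$, and the claim follows. □

### B.3 Excess visits in an episode

Assume $\tau<\infty$. Let $L:=\tau J$ and $\bar R:=R_k+4|\mathcal A|\Psi T_k/T$.

**Lemma 5.** *For every $f:\mathcal Y\times\mathcal A\to[0,1]$ determined by $\mathcal F_{t_k}$ and every $\epsilon>0$,*

$$\mathcal N(f)-T_k\,\mu(f)\le L\Psi\epsilon\,\mathcal N(f)+L\bar R/\epsilon+L+1.$$

*Proof.* The claim is trivial if $\Psi\epsilon\ge1$. Otherwise let $\bar f(y):=\sum_ap_\star(a\mid y)f(y,a)$, so that $Qf=P\bar f$. Then

$$\mathcal N(Qf)=\mathbb E_k\sum_t\bar f(y_{t+1})\overset{(a)}\ge\mathbb E_k\sum_t\bar f(y_t)-1\overset{(b)}\ge(1-\Psi\epsilon)\,\mathcal N(f)-\bar R/\epsilon-1.$$

Step (a) shifts the sum by one round. Step (b) multiplies Lemma 4 by $f(y_t,a)\in[0,1]$ and sums over $a$ and $t$.

The same lower bound holds trivially for $\mathcal N(f)$. It therefore holds for $\mathcal N(\bar Qf)$, where $\bar Q:=(I+Q)/2$. Since $\bar Qf$ again takes values in $[0,1]$, we may iterate $L$ times and obtain

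$$\mathcal N(\bar Q^Lf)\ge(1-L\Psi\epsilon)\,\mathcal N(f)-L(\bar R/\epsilon+1).$$

The largest total variation distance between two rows is submultiplicative. So every row of $\bar Q^L$ is within $2^{-J}\le1/T$ of $\mu$, and $\mathcal N(\bar Q^Lf)\le T_k\mu(f)+1$. □

The first error term of Lemma 5 is proportional to the learner's own visits. This is why no lower bound on $\mu$ is needed.

### B.4 Assembling Theorem 1

Large and small bonuses call for different values of $\epsilon$, so we cut $b$ into layers. For $j=1,\dots,J$ put $\sigma_j:=3D\,2^{-j}$ and

$$f_j:=\frac{\min\{b,2\sigma_j\}-\min\{b,\sigma_j\}}{\sigma_j}\in[0,1].$$

Then $b=\sum_j\sigma_jf_j+\min\{b,\sigma_J\}$. The last summand contributes at most $T\sigma_J\le3D$ to (8). Since $f_j>0$ forces $\sigma_j<b$, we also have $\sum_j\sigma_j^2f_j\le b^2$.

Apply Lemma 5 to $f_j$ with $\epsilon=2LJ\sigma_j$, multiply by $\sigma_j$, and sum over $j$. Together with (8) this gives

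$$R_k\le2L^2J\Psi\,\mathcal N(b^2)+\bar R/2+3D(L+2)+2D.$$

Since $R_k$ is finite, we can move $R_k/2$ to the left:

$$R_k\le4L^2J\Psi\,\mathcal N(b^2)+4|\mathcal A|\Psi\,T_k/T+22LD.$$

Now sum over the episodes in which $\mathcal E^k$ holds and take expectations. By (6) and Lemma 3 the squared bonuses total $\widetilde O(\Gamma)$. By Lemma 2 the other episodes contribute at most $2(1+D)$. Hence

$$\mathbb E[\mathrm{Reg}_T]\le\widetilde O(\tau^2\Psi\Gamma)+4|\mathcal A|\Psi+22LDK+3D+2=\widetilde O(\tau^2\Gamma\Psi),$$

where the last step uses $\Psi\ge\frac12$, $|\mathcal A|\le\Gamma$ and $DK=\widetilde O(\Gamma)$.

For the second bound, drop $\mu(b)\ge0$ from (8). Cauchy–Schwarz and Lemma 3 then give $\widetilde O(\sqrt{\Gamma T}+\Gamma)$, with no assumption on $\tau$. If $\Gamma>T$, use $\mathrm{Reg}_T\le T$ instead. □

## C Proof of Theorem 2 and Proposition 1 (Lower Bounds)

### C.1 Proof of Theorem 2

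Choose a state $o$, an action $a$, a vector $q$ and $\epsilon>0$ with $\psi:=\psi(Z,\epsilon)\ge\Psi_T/2$. Let $m$ and $F$ be as in Definition 2. By (2), $\epsilon\le4$ and $m>0$.

Shift $q$ so that $\max_{a'\ne a}q_{a'}=0$, and raise every $q_{a'}<-1$ with $a'\neq a$ to $-1$. This does not change $Z$. Now $|Z-q_a|\le1$, so $m>0$ gives $|q_a|\le5$. Let $q^\pm$ be $q$ with $q_a$ replaced by $q_a\pm2\epsilon$. All entries of $q^\pm$ lie in $[-16,16]$.

**The two kernels.** Let $\mathcal Y':=\mathcal Y\setminus\{o\}$. Let $y_{\rm hi}$ and $y_{\rm lo}$ maximize and minimize $g$ on $\mathcal Y'$, and put $p:=(g(y_{\rm hi})-g(y_{\rm lo}))/128\ge\gamma/128$. Under every action, a state of $\mathcal Y'$ moves to $o$ with probability $p$ and otherwise stays where it is. The process starts at $o$, where

$$P^\pm(\cdot\mid o,a'):=\tfrac12\mathrm{Unif}(\mathcal Y')+\Big(\tfrac14+\tfrac{q^\pm_{a'}}{128}\Big)\delta_{y_{\rm hi}}+\Big(\tfrac14-\tfrac{q^\pm_{a'}}{128}\Big)\delta_{y_{\rm lo}}\qquad(a'\in\mathcal A).$$

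A cycle from $o$ back to $o$ has mean length $1+1/p\le2/p$. It visits a given state with probability at least $1/(2|\mathcal Y|)$. So $D\le1/p+4|\mathcal Y|/p\le2^{10}|\mathcal Y|/\gamma$.

Every row of $\bar Q^2=(I+2Q+Q^2)/4$ dominates $p/4$ times the law $\delta_o\otimes p_\star(\cdot\mid o)$. This comes from $Q$ on $\mathcal Y'$ and from $Q^2$ at $o$. So $\tau\le2\lceil3/p\rceil\le2^{10}/\gamma$.

Set $u(y):=g(y)/p$ on $\mathcal Y'$ and $u(o):=\lambda^\star/p$. Equation (1) then holds on $\mathcal Y'$ for every value of $\lambda^\star$, and its instance at $o$ determines $\lambda^\star$. Lemma 1 gives $\lambda^\star\in[0,1]$, so $\mathrm{sp}(u)\le1/p$. By the choice of $p$, the vector $P^\pm u(o,\cdot)$ equals $q^\pm$ plus a constant. The true advantage of $a$ at $o$ is therefore $Z\pm2\epsilon$.

**The test.** The cycle lengths are independent of the sign, the free factors, the actions and the successors of $o$. By Markov's inequality, with probability at least $1/2$ there are at least $n_0:=\lceil pT/4\rceil$ visits to $o$ by round $T$. Condition on cycle lengths for which this happens. Let

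$$n:=\min\big\{n_0,\lceil1/(\epsilon^2F)\rceil\big\},$$

and let $R^\pm$ be the expected sum of the gaps at the first $n$ visits under $P^\pm$. We claim that

$$R^++R^-\ge p\psi/8.\tag{9}$$

If $R^-\ge1/\epsilon$, this follows from (2). So assume $R^-<1/\epsilon$. Under $P^-$, playing $a$ when $Z\le\epsilon$ has gap at least $\epsilon$. The expected number of plays of $a$ in the first $n-1$ visits is thus at most $(n-1)F+R^-/\epsilon\le2/\epsilon^2$.

The two rows at $(o,a)$ differ by $\epsilon/32$ at two states, each of mass at least $1/8$. Their chi-square divergence, and hence their KL divergence, is at most $\epsilon^2/64$. By the chain rule and Pinsker's inequality, the two laws of the history before any of the first $n$ visits are within total variation $1/8$.

At each such visit $x$ is independent of the history, and $|Z|\le\epsilon$ has probability $m$. On that event, playing $a$ has gap at least $\epsilon$ under $P^-$, and any other action has gap at least $\epsilon$ under $P^+$. Hence

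$$R^++R^-\ge\tfrac78\,n\epsilon m\ge\tfrac{7p}{32}\min\Big\{T,\frac1{\epsilon^2F}\Big\}\epsilon m\ge\tfrac{7p}{32}\psi,$$

which proves (9).

Gaps are nonnegative, so removing the conditioning costs a factor $2$. Choosing the worse sign costs another. One of the two kernels therefore has $\mathbb E\sum_t\mathrm{gap}_t\ge p\Psi_T/64\ge2^{-13}\gamma\Psi_T$. The theorem follows from (4) and $\mathrm{sp}(u)\le2^7/\gamma$. □

### C.2 Proof of Proposition 1

Fix an action $a_0$ and put $\epsilon:=1/(16\sqrt T)$. We define kernels $i=1,2$. Under kernel $i$, action $a_0$ keeps $j$ and draws $z$ from $\mathrm{Ber}(\frac12+\epsilon)$ if $j=i$, and from $\mathrm{Ber}(\frac12-\epsilon)$ otherwise. Every other action leads to $(3-j,0)$. Then

$$D\le1+\tfrac{16}7<4,\qquad\lambda^\star\ge\tfrac34\big(\tfrac12+\epsilon\big)+\tfrac14\mathbb E_\nu\rho(x,a_0).$$

Credit round $t$ with $\frac34z_{t+1}+\frac14\rho(x_t,a_t)$, which changes the total reward by at most one. Compare it with playing $a_0$ in region $i$ at the same $x_t$. Playing $a_0$ in the other region loses $\frac32\epsilon$ in mean. Any other action loses at least $\frac38-\frac14\ge\frac32\epsilon$. So under kernel $i$,

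$$\mathbb E[\mathrm{Reg}_T]\ge\tfrac32\epsilon\sum_t\Pr\nolimits_i\big[(j_t,a_t)\ne(i,a_0)\big]-1.$$

The two laws of the trajectory have KL divergence at most $32\epsilon^2T=1/8$, and so total variation at most $1/4$. At each $t$ the two probabilities above therefore add up to at least $3/4$. One kernel has expected regret at least $\frac9{16}\epsilon T-1\ge\sqrt T/32-1$. □

## D Proof of Theorem 3 and Proposition 2

### D.1 Upper bound for densities

For $\kappa=0$ the bound is (2), so let $\kappa\ge1$. Fix $y$ and $a$, index the other actions by $j$, and put $w_j:=c_{y,a}-c_{y,j}$. Then $Z=\min_j\ell_j$, where $\ell_j(x)=\ell_j(0)+\langle w_j,x\rangle$ and only the constants $\ell_j(0)$ depend on $q$. All sets below are subsets of $[0,1]^d$, and $z^\star:=\max Z$. The constants $C_1,C_2,\dots$ do not depend on $q$, $\epsilon$ or $T$.

**Lemma 6.** *For every $q$ and every $s>0$, $\ \mathrm{vol}\{Z\ge z^\star-s\}\le C_1s^\kappa$.*

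*Proof.* By linear programming duality, $z^\star$ is the minimum of $\sum_j\alpha_j\ell_j(0)+\sum_iv_i^+$ over

$$\alpha,v^+,v^-\ge0,\qquad\sum_j\alpha_j=1,\qquad\sum_j\alpha_jw_j=v^+-v^-.$$

This polyhedron does not depend on $q$, and the minimum is attained at one of its finitely many vertices. At a vertex, the constraint columns $(w_j,1)$ and $(\mp e_i,0)$ of the positive variables are linearly independent. In particular $v_i^+v_i^-=0$.

Let $B$ be the support of $\alpha$, and let $I$ be the support of $v:=v^+-v^-$. Deleting the last coordinate lowers the rank by at most one. So $\{w_j\}_{j\in B}\cup\{e_i\}_{i\in I}$ has rank at least $|B|+|I|-1\ge\kappa$.

For every $x$,

$$\sum_j\alpha_j\big(\ell_j(x)-z^\star+s\big)+\sum_i\big(v_i^+(1-x_i)+v_i^-x_i\big)=s.$$

On $\{Z\ge z^\star-s\}$ all terms are nonnegative, so each is at most $s$. There, $\langle w_j,x\rangle$ lies in an interval of length $s/\alpha_j$ for $j\in B$, and $x_i$ lies in an interval of length $s/|v_i|$ for $i\in I$. Choose $\kappa$ independent functionals among these and complete them to a basis with coordinate functionals. The set lies in a parallelepiped whose volume is $s^\kappa$ times a constant that depends only on the vertex. □

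Let $m_0:=\mathrm{vol}\{|Z|\le\epsilon\}$ and $F_0:=\mathrm{vol}\{Z\ge-\epsilon\}$. We may assume $F_0>0$. Lemma 6 then gives $s:=z^\star+\epsilon\ge(F_0/C_1)^{1/\kappa}>0$. We claim that

$$m_0\le2d\epsilon F_0/s.$$

This is clear if $s\le2\epsilon$. Otherwise, shrink $\{Z\ge-\epsilon\}$ toward a maximizer of $Z$ by any ratio below $1-2\epsilon/s$. Since $Z$ is concave, the image lies in $\{Z>\epsilon\}$. So $F_0-m_0\ge(1-2\epsilon/s)^dF_0$, and Bernoulli's inequality gives the claim.

The density of $\nu$ lies in $[\beta^{-d},\beta^d]$. Hence $m\le C_2\epsilon F^{1-1/\kappa}$, and with (2),

$$\psi(Z,\epsilon)\le\min\Big\{\frac m{\epsilon F},\ \sqrt{TF}\Big\}\le\min\big\{C_2F^{-1/\kappa},\ \sqrt{TF}\big\}\le C_3T^{1/(\kappa+2)}.$$

The last step uses the first term when $F\ge T^{-\kappa/(\kappa+2)}$, and the second term otherwise.

### D.2 Lower bound for densities

Take $y,a,\alpha$ attaining $\kappa$. Put $v:=\sum_j\alpha_jw_j$, and let $B$ and $I$ be the supports of $\alpha$ and $v$. Let $x^\circ_i$ be $1$, $0$ or $\frac12$ according as $v_i$ is positive, negative or zero. Choose $q$ so that $\ell_j(x^\circ)=0$ for $j\in B$, and so that the other $\ell_j$ never attain the minimum on the cube. Then $Z(x)\le\langle v,x-x^\circ\rangle\le0$, and hence $m=F$ for every $\epsilon$.

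Let $U$ be the span of $\{w_j\}_{j\in B}\cup\{e_i\}_{i\in I}$. The relation $\sum_j\alpha_jw_j=\sum_iv_ie_i$ gives $\dim U\le\kappa$. Let $\bar x$ be the center of the cube and $s:=T^{-1/(\kappa+2)}$. Consider the points

$$x^\circ+s(\bar x-x^\circ)+\xi+\zeta,\qquad\xi\in U^\perp,\ \|\xi\|_2\le\tfrac14,\qquad\zeta\in U,\ \|\zeta\|_2\le\tfrac s4.$$

They lie in the cube, because $\xi_i=0$ for $i\in I$. They satisfy $Z\ge-C_4s$ with $C_4\ge1$, because $\xi\perp w_j$ for $j\in B$. Their $\nu$-measure is at least $s^\kappa/C_5$. For $\epsilon:=C_4s$ we get $T\epsilon^2F\ge1/C_5$, and so

$$\psi(Z,\epsilon)=\frac1\epsilon\cdot\frac{T\epsilon^2F}{1+T\epsilon^2F}\ge\frac{T^{1/(\kappa+2)}}{C_4(1+C_5)}.$$

### D.3 Grids and generic coefficients

Suppose two random variables are coupled so that $|Z-Z'|\le h$. Then

$$\Pr(|Z'|\le\epsilon+h)\ge m,\qquad\Pr(Z'>\epsilon+h)\le F-m.$$

The ratio $\psi(Z',\epsilon+h)$ increases in the first probability and decreases in the second. Therefore

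$$\psi(Z',\epsilon+h)\ge\frac{T\epsilon m}{1+T(\epsilon+h)^2F}\ge\frac{\psi(Z,\epsilon)}{2+2Th^2}.$$

Subtract from each grid-valued factor an independent uniform variable on $[0,1/W]$. The result has a density in $[1/\beta,\beta]$, and every advantage moves by at most $h=C_6/\sqrt T$. Applying the display in both directions shows that the two tie indices differ by at most a constant factor.

Taking $\alpha$ to be a point mass gives $\kappa\le d$. With two actions $\kappa=\min_y\|c_{y,1}-c_{y,2}\|_0$, so every value from $0$ to $d$ occurs.

Finally, suppose $\kappa<d$. Then there are $y$, $a$, $B$ and at least $|B|$ coordinates on which $c_{y,a}$ lies in the affine hull of $\{c_{y,j}\}_{j\in B}$. That hull has dimension at most $|B|-1$, so by Fubini's theorem such coefficients form a null set. There are finitely many choices of $y$, $a$, $B$ and the coordinates. This completes the proof of Theorem 3. □

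### D.4 Proof of Proposition 2

For the lower bound, choose $q$ so that the maximum of $Z$ on the support of $\nu$ is zero. Then $m=F\ge\nu_{\min}$, and $\epsilon=(T\nu_{\min})^{-1/2}$ gives $\psi\ge\frac12\sqrt{T\nu_{\min}}$.

For the upper bound, (2) gives $\psi\le2/\delta$ when $\epsilon\ge\delta/2$. Let $\epsilon<\delta/2$. If $|Z(x)|\le\epsilon$, then $|r(y,x,a)-r(y,x,a')+q_a-q_{a'}|\le\epsilon$ for some $a'\ne a$. Each $a'$ admits at most one such $x$. So $m\le(|\mathcal A|-1)\nu_{\max}$, and (2) finishes the proof. □

## E Related Work in Detail

**Factored and exogenous MDPs.** The model and the plug-in algorithm come from Anonymous (2027), which builds on the optimistic planning of Xu & Tewari (2020) and Rosenberg & Mansour (2021). Tian et al. (2020) and Chen et al. (2021) sharpen the coefficient of $\sqrt T$ in episodic factored MDPs. Zamir et al. (2026) give variance-dependent bounds for tabular average-reward MDPs, which remain of order $\sqrt T$ when the variance per step is constant. Wan et al. (2024) and Maran et al. (2026) obtain square-root regret with known endogenous dynamics, and Pla et al. (2026) give PAC bounds for exogenous contexts. To our knowledge, no earlier work on these models determines the regret of a given reward or shows that exogenous factors lower its exponent.

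**Bandits with covariates.** The observation that a covariate can ease exploration goes back to Woodroofe (1979), and Bastani et al. (2021) develop it for linear models. Goldenshluger & Zeevi (2009) obtain fast rates for one unknown arm under a margin condition, assuming that both arms are optimal with positive probability. Their bounds depend on that probability.

Closest to the tie index is Achddou et al. (2021), which refines Weed et al. (2016). It bounds the regret in second-price auctions by $\log^2T$ times the ratio of a price density to a winning probability. Up to a factor $2$, that ratio is the limit of $\psi$ as $T\to\infty$ and then $\epsilon\to0$. The rate $T^{1/3}$ appears there for particular strategies, in a problem whose minimax regret is polylogarithmic. These problems have no controlled state. Theorems 1 and 2 allow unknown dynamics, any number of actions and arbitrary laws. The exponents of Theorem 3 arise as the probability of being optimal tends to zero.

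**Fast rates in MDPs.** Independent Gumbel shocks to the action rewards give the log-sum-exp Bellman equation (Rust, 1987), which is also the equation of entropy regularization. For regularized episodic MDPs, Tiapkin et al. (2023) prove fast sample complexity and Zhao et al. (2025) prove logarithmic regret. The idea of keeping the term that the usual optimistic analysis discards, so that only squared bonuses remain, is in Zhao et al. (2025). Their argument uses the closed form of the softmax policy. Lemmas 4 and 5 take its place for an arbitrary reward and a single trajectory, where the answer is in general a power of $T$. Other fast rates assume action gaps (Simchowitz & Jamieson, 2019), a margin with offline data (Hu et al., 2021), or stability conditions on the model (Duan & Wainwright, 2024).
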